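# Two critical exponents for the generalized Fischer-Burmeister merit function on second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Pan proved that, for every $p>1$, the stationary points of the $p$-norm Fischer-Burmeister merit function solve a monotone nonlinear complementarity problem. They recommended small values of $p$ and asked whether the family can be used for second-order cones. We show that the answer depends on $p$. If $1<p<3/2$ or $p>1+\sqrt3$, then on every second-order cone of dimension at least three there are strongly monotone problems whose merit function has a strict local minimizer that is not a solution. The relative residual at such a point can be arbitrarily small, and both thresholds are exact for this phenomenon: if $3/2\le p\le1+\sqrt3$, then for a monotone problem every stationary point whose relative residual is below a constant depending only on $p$ is a solution. For $p$ sufficiently close to $2$, we remove the restriction on the residual. Whether it can be removed on the whole interval remains open.

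**Keywords** Second-order cone complementarity problem · Merit function · Stationary point · Descent direction

## 1 Introduction

The second-order cone complementarity problem (SOCCP) asks for $x\in\mathbb R^n$ with

$$x\in\mathcal K^n,\quad F(x)\in\mathcal K^n,\quad\langle x,F(x)\rangle=0,\tag{1}$$

where $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:x_1\ge\|x_2\|\}$ and $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. We take $n\ge3$, since the cone is polyhedral otherwise.

A standard approach is to minimize a merit function. For $p>1$, let

$$\phi_p(x,y)=(|x|^p+|y|^p)^{1/p}-x-y,\qquad\psi_p=\tfrac12\|\phi_p\|^2,\qquad\Psi_p(x)=\psi_p(x,F(x)),\tag{2}$$

where scalar functions act on a vector through its spectral values $x_1\pm\|x_2\|$. The choice $p=2$ gives the Fischer-Burmeister function. The zeros of $\Psi_p$ are the solutions of (1), but a descent method can in general only find stationary points.

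**Definition 1.1** *A stationary point of $\Psi_p$ is spurious if it does not solve (1). The relative residual of a point $x$ that does not solve (1) is*

$$\varrho_p(x)=\|\phi_p(x,F(x))\|\,/\,\|(x,F(x))\|.$$

The usual way to exclude spurious stationary points, which goes back to Geiger and Kanzow [6], is to study

$$Q_p(x,y)=\langle\nabla_x\psi_p(x,y),\nabla_y\psi_p(x,y)\rangle.$$

Indeed, with the partial gradients evaluated at $(x,F(x))$, a monotone $F$ satisfies

$$\langle\nabla\Psi_p(x),\nabla_y\psi_p\rangle=Q_p+\langle\nabla F(x)\nabla_y\psi_p,\nabla_y\psi_p\rangle\ge Q_p.\tag{3}$$

On the nonnegative orthant, Chen and Pan [3] proved for every $p>1$ that $Q_p>0$ wherever $\phi_p\ne0$, and they built a descent method on the direction $-\nabla_y\psi_p$. Their experiments favored small exponents, such as $p=1.5$. The influence of $p$ on a related method was analyzed in [2].

Chen and Pan also asked whether the family can be used for the SOCCP. Pan, Kum, Lim and Chen [8] later proved that $\psi_p$ is continuously differentiable there for $1<p<4$, and gave a condition for coerciveness. Spurious stationary points have been excluded for $p=2$ under monotonicity assumptions: by Tseng [9] for semidefinite cones, by Chen and Tseng [4] for second-order cones, and by Pan, Chang and Chen [7] for symmetric cones. To our knowledge, the question for (2) has not been settled for any $p\ne2$.

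In this paper, we prove three statements.

1. If $1<p<3/2$ or $p>1+\sqrt3$, then there are strongly monotone problems with spurious strict local minimizers of arbitrarily small relative residual (Proposition 5.1).
2. If $3/2\le p\le1+\sqrt3$, then there is $\delta_p>0$, independent of $n$ and $F$, such that no monotone problem has a spurious stationary point with $\varrho_p\le\delta_p$ (Proposition 5.2).
3. If $p$ is sufficiently close to $2$, then no monotone problem has any spurious stationary point (Proposition 5.3).

In particular, on second-order cones the exponent cannot be lowered below the value $1.5$ used in [3] without losing the stationary point guarantee.

Throughout, $q=p-1$ and $f(t)=|t|^p/p$. Divided differences of $f$ are written $f[\cdot,\cdot]$ and $f[\cdot,\cdot,\cdot]$, and $\nabla F$ is the transposed Jacobian. Asymptotic notation refers to sequences whose index is suppressed. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Along a sequence, $p$ may vary in a compact subset of $(1,\infty)$.

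## 2 Preliminaries

In this section, we reduce the problem to $2\times2$ matrices and compute the partial gradients. We use the following known results.

**Lemma 2.1**

(a) [3, Propositions 3.1 and 3.2] *For real $x,y$ and $p>1$, $\phi_p(x,y)=0$ if and only if $x,y\ge0$ and $xy=0$. Moreover, $Q_p(x,y)\ge0$, with equality if and only if $\phi_p(x,y)=0$.*

(b) [8] *For $1<p<4$, $\psi_p$ is continuously differentiable on $\mathbb R^n\times\mathbb R^n$.*

(c) [4] *For $x,y\in\mathbb R^n$, $Q_2(x,y)>0$ whenever $\phi_2(x,y)\ne0$.*

Given $x,y\in\mathbb R^n$, choose a plane in $\mathbb R^{n-1}$ containing $x_2$ and $y_2$. The function $\psi_p$ is invariant under reflection in this plane, so its partial gradients lie in the product of $\mathbb R$ and the plane. It therefore suffices to study $Q_p$ for $n=3$. The map

$$(x_1,x_2,x_3)\mapsto\begin{pmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{pmatrix}$$

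takes $\mathcal K^3$ to the positive semidefinite cone, commutes with spectral functions, and doubles inner products. Until Sect. 5, $x$ and $y$ will thus be real symmetric $2\times2$ matrices with the trace inner product. We put

$$X=|x|^p,\qquad Y=|y|^p,\qquad z=(X+Y)^{1/p},\qquad\phi=z-x-y.$$

The sign of $Q_p$ is unchanged by a common orthogonal similarity, a common positive scaling, or an exchange of $x$ and $y$.

**Lemma 2.2**

(a) *$\phi=0$ if and only if $x,y\succeq0$ and $xy=0$.*

(b) *If $1<p<4$, $xy=yx$ and $\phi\ne0$, then $Q_p(x,y)>0$.*

*Proof* (a) By Lemma 2.1(a), it suffices to show that $\phi=0$ forces $x$ and $y$ to commute. The Löwner–Heinz inequality gives $z\succeq|x|$ and $z\succeq|y|$. Since $z=x+y$, we get $x,y\succeq0$.

Unless $z=0$, scale so that the largest eigenvalue of $z$ is $1$, with eigenvector $\xi$. The matrices $x-x^p$ and $y-y^p$ are positive semidefinite, and their sum annihilates $\xi$. Hence $(I-x^q)x\xi=0$. Either $x\xi=0$, or $x$ has an eigenvector with eigenvalue $1$, which is also an eigenvector of $z$ because $x\preceq z\preceq I$. In both cases $x$ and $y$ share an eigenvector, so they commute.

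(b) Take $x$ and $y$ diagonal. Invariance under conjugation by $\operatorname{diag}(1,-1)$ shows that the partial gradients are diagonal. Now apply Lemma 2.1(a) to the diagonal entries. □

Let $T_a$ be the derivative of the matrix function $f$ at $a$. It is self-adjoint and depends continuously on $(p,a)$. If $z$ is singular, then $x$ and $y$ have a common null vector and commute. If $z\succ0$, differentiating $f(z)=f(x)+f(y)$ gives $Q_p=\langle G,H\rangle$, where

$$G=-\nabla_x\psi_p=\phi-T_xu,\qquad H=-\nabla_y\psi_p=\phi-T_yu,\qquad u=T_z^{-1}\phi.\tag{4}$$

Let $a$ have eigenvalues $\alpha_1,\alpha_2$, with rank-one eigenprojections $\Pi_1,\Pi_2$, and let the unit vector $(C,S)$ span the range of $\Pi_1$. Put $m=f[\alpha_1,\alpha_2]$ and $e_i=f'(\alpha_i)-m$. The Daleckii–Krein formula [1, Chap. V] reads $T_au=mu+\sum_ie_i\langle\Pi_i,u\rangle\Pi_i$. In coordinates,

$$\begin{pmatrix}(T_au)_{11}\\(T_au)_{22}\\(T_au)_{12}\end{pmatrix}=\begin{pmatrix}t_{11}&t_{12}&2t_{13}\\t_{12}&t_{22}&2t_{23}\\t_{13}&t_{23}&t_{33}\end{pmatrix}\begin{pmatrix}u_{11}\\u_{22}\\u_{12}\end{pmatrix},$$

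where

$$\begin{aligned}t_{11}&=m+e_1C^4+e_2S^4,&t_{13}&=CS(e_1C^2-e_2S^2),&t_{12}&=(e_1+e_2)C^2S^2,\\t_{22}&=m+e_1S^4+e_2C^4,&t_{23}&=CS(e_1S^2-e_2C^2),&t_{33}&=m+2t_{12}.\end{aligned}\tag{5}$$

We write $t^a_{ij}$ when the matrix has to be named.

**Lemma 2.3** *Let $\beta=\max_i|\alpha_i|>0$ and $\vartheta=|a_{12}|/\beta\le1$. Then*

(a) *$|t_{ij}|\lesssim\beta^q$, $\ |t_{13}|+|t_{23}|\lesssim\beta^q\vartheta$, and $|t_{12}|\lesssim\beta^q\vartheta^2$.*

(b) *$|(|a|^p)_{12}|\le p\beta^p\vartheta$ and $(|a|^p)_{ii}\ge\max\{|a_{ii}|^p,\beta^p\vartheta^2/4\}$.*

(c) *There is $k>0$, locally uniform in $p$, such that for every $c>0$,*

$$1-\frac{|t_{22}|}{c^q}\ge\frac qp\left(1-\frac{(|a|^p)_{22}}{c^p}\right)+k\,\frac{\beta^p\vartheta^2}{c^p}.$$

*Proof* Let $\Theta$ be $(|\alpha_1|^p+|\alpha_2|^p)/2$ minus the mean of $|t|^p$ between $\alpha_1$ and $\alpha_2$. Then

$$|e_i|\lesssim\beta^{p-2}|\alpha_1-\alpha_2|,\qquad|e_1+e_2|\lesssim\beta^{p-3}(\alpha_1-\alpha_2)^2,\qquad\Theta\gtrsim\beta^{p-2}(\alpha_1-\alpha_2)^2.$$

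To see this, normalize $\alpha_1=\beta=1$, and use Taylor's formula for $\alpha_2\ge1/2$ and compactness for $\alpha_2\le1/2$. Since $a_{12}=(\alpha_1-\alpha_2)CS$, part (a) follows from (5).

Part (b) follows from $(|a|^p)_{12}=pm\,a_{12}$, Jensen's inequality, and $(|a|^p)_{ii}\ge\beta^pC^2S^2$.

For (c), let $\xi$ equal $\alpha_1$ with probability $S^4$, equal $\alpha_2$ with probability $C^4$, and otherwise be uniform between them. Then $t_{22}=\mathbb Ef'(\xi)$ and $\mathbb E|\xi|^p=(|a|^p)_{22}-2C^2S^2\Theta$. Now take expectations in Young's inequality $|\xi/c|^q\le(q/p)|\xi/c|^p+1/p$. □

## 3 The partial gradients near a degenerate pair

In this section, we expand $Q_p$ near the complementary pair at which both critical exponents arise. Call a sequence of noncommuting pairs *degenerate* if

$$z=\operatorname{diag}(1,c),\qquad x\to\operatorname{diag}(1,0),\qquad y\to0.$$

Then $c>0$ and $c\to0$. Let $\lambda\to1$ and $s\to0$ be the eigenvalues of $x$, and let $b$ be the spectral norm of $y$. Put

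$$\begin{gathered}h=y_{12},\qquad\theta=\frac{|h|}b,\qquad d=c-s,\qquad v=\phi_{22},\qquad N=\frac{b^q|v|}{c^q},\\W=\frac{Y_{22}}{c^p},\qquad V=\frac{b^p\theta^2}{c^p},\qquad A=1-\frac{t^x_{22}}{c^q},\qquad B=1-\frac{t^y_{22}}{c^q},\qquad r=H_{22}-Bv.\end{gathered}$$

Here $h\ne0$. Otherwise $Y$ and $X$ would be diagonal, and so would $x$, because $X$ has distinct eigenvalues. Since $X_{22}+Y_{22}=c^p$, Lemma 2.3 gives $|x_{22}|,|y_{22}|\le c$ and

$$0<V\le4W\le4,\qquad|v|\le3c,\qquad\tfrac qpW\le A\le2,\qquad1-W+V\lesssim B\le2.\tag{6}$$

The expansion has three nonnegative terms and two terms of either sign:

$$P_1=Y_{11}\phi_{11}^2,\quad P_2=ABv^2,\quad P_3=dh^2,\qquad Z_1=Avr,\quad Z_2=2t^x_{23}t^y_{23}\frac{v^2}{c^{2q}}.$$

We put $P=P_1+P_2+P_3$.

**Lemma 3.1** *Along a degenerate sequence, the following hold.*

(a) *$c^p-|s|^p=(1+o(1))Y_{22}$, $\ x_{22}=s+o(c)$, and $\phi_{11}=-y_{11}+O(Y_{11})$.*

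(b) *$d/c\ge W/p$ and $A=(1+o(1))(1-f'(s/c))\asymp d/c$. In particular, $P_3>0$.*

(c) *$t^x_{23}=-(1/p+o(1))Y_{12}$, $\ |Z_2|\lesssim b\theta^2N^2$, and*

$$r=t^y_{12}y_{11}+2p\,t^y_{23}h+o(b^p\theta^2)=O(b^p\theta^2).$$

(d) *With $E=b^{p+2}\theta^2+b^2\theta^2N+db\theta^2N+b^{p+1}\theta^2N^2$,*

$$Q_p=\tfrac qpP_1+P_2+2P_3+Z_1+Z_2+o(P)+O(E).\tag{7}$$

*Proof* Let $(C,S)$ be a unit eigenvector of $x$ for $\lambda$. The equation $X+Y=\operatorname{diag}(1,c^p)$ gives

$$\begin{gathered}(\lambda^p-|s|^p)CS=-Y_{12},\\1-\lambda^p=Y_{11}-(\lambda^p-|s|^p)S^2,\qquad c^p-|s|^p=Y_{22}+(\lambda^p-|s|^p)S^2.\end{gathered}$$

The first identity yields $|S|\lesssim b^p\theta$ and $S^2\lesssim Y_{11}Y_{22}\le b^p\min\{Y_{11},Y_{22}\}$. This proves (a). It also gives $\phi_{12}=-(1+o(1))h$ and $d/c\ge(1-|s/c|^p)/p\ge W/p$.

By (5), $t^x_{22}=f'(s)+O(S^2)$. Since $S^2/c^q=o(W)$ and $1-f'(\sigma)\asymp1-\sigma$ on $[-1,1]$, part (b) follows. Formula (5) also gives the stated value of $t^x_{23}$, together with

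$$1-t^x_{11}=(q/p+o(1))Y_{11},\qquad|t^x_{13}|+|t^x_{23}|\lesssim b^p\theta,\qquad|t^x_{12}|\lesssim b^{2p}\theta^2.$$

Let $m_z=f[1,c]\to1/p$. We have $m_z-f[\lambda,s]=d\,f[1,c,s]+(1-\lambda)f[1,\lambda,s]$, where $f[1,c,s]\to1/p$ and $f[1,\lambda,s]$ is bounded. Therefore

$$1-t^x_{33}/m_z=(1+o(1))d+O(b^p).$$

In (4) we have $u_{11}=\phi_{11}$, $u_{22}=v/c^q$ and $u_{12}=\phi_{12}/m_z$. Applying Lemma 2.3(a) to $y$, we obtain

$$\begin{aligned}G_{11}&=(\tfrac qp+o(1))Y_{11}\phi_{11}+O(b^{p+1}\theta^2(1+N)),&H_{11}&=(1+o(1))\phi_{11}+O(\theta^2(b^p+N)),\\G_{22}&=Av+O(b^{p+1}\theta^2),&H_{22}&=Bv-t^y_{12}u_{11}-2t^y_{23}u_{12},\\G_{12}&=-(1+o(1))dh+O(b^{p+1}\theta)-t^x_{23}u_{22},&H_{12}&=-(1+o(1))h-t^y_{23}u_{22}.\end{aligned}$$

Here $|t^x_{23}u_{22}|\lesssim b\theta N$ and $|t^y_{23}u_{22}|\lesssim\theta N$. This proves (c). Part (d) follows by multiplying out $Q_p=G_{11}H_{11}+G_{22}H_{22}+2G_{12}H_{12}$ and using $b^{p+1}|v|\le b^2N$. □

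Each of $Z_1$ and $Z_2$ produces one critical exponent. We put

$$\nu=(2+2p-p^2)/2,$$

which, for $p>1$, is negative exactly when $p>1+\sqrt3$.

**Proposition 3.1** *Let $1<p<3/2$ or $p>1+\sqrt3$. Then there is a degenerate sequence along which $Q_p<0$.*

*Proof* We choose $y$ and $c$, and set $x=(\operatorname{diag}(1,c^p)-Y)^{1/p}$. This is well defined if $Y_{11}+W\le1$, which will hold for small $b$. The pair does not commute if $h\ne0$ and $c<1$.

(I) Let $p<3/2$. Take $y=\frac b2\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and $c=\gamma b$, with $\gamma>2^{-1/p}$. For fixed $\gamma$, Lemma 3.1(a) gives

$$v/b\to\gamma-(\gamma^p-\tfrac12)^{1/p}-\tfrac12\qquad(b\to0).$$

This limit is positive for $\gamma$ near $2^{-1/p}$ and negative for large $\gamma$. By the intermediate value theorem, for small $b$ we can choose $\gamma$ in a fixed compact subinterval of $(2^{-1/p},\infty)$ so that $v=-b^p/16$. Then $A\asymp1$, $B\le1$ and $N\lesssim b^p$.

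By (5), $t^y_{12}=b^q(p-2)/(4p)$ and $t^y_{23}=b^q/4$. Hence, for small $b$,

$$r=\left(\frac{2p^2+p-2}{8p}+o(1)\right)b^p\ge\frac{b^p}8,\qquad P_2+Z_1=Av(Bv+r)\le-\frac{A}{256}\,b^{2p}.$$

The remaining terms of (7) are $O(b^3)+o(b^{2p})$. Since $2p<3$, we get $Q_p<0$.

(II) Let $p>1+\sqrt3$. Take $c=b^{(p+2)/2}$ and $y=b\xi\xi^T$, where $\xi$ is the positive unit vector with $\xi_2^2=\frac12(c/b)^p$. Then $W=1/2$, $\theta^2\asymp(c/b)^p$, $y_{22}=o(c)$ and $v=(1-2^{-1/p}+o(1))c$. Substitution shows that $P$ and the first three terms of $E$ are $O(c^2)$. On the other hand,

$$t^x_{23}=-(1/p+o(1))b^p\theta,\qquad t^y_{23}=(1/p+o(1))b^q\theta.$$

Thus $Z_2<0$ and $|Z_2|\asymp b\theta^2N^2\asymp b^\nu c^2$. Since $\nu<0$, this term dominates (7). □

## 4 The exponents between $3/2$ and $1+\sqrt3$

In this section, we show that the remaining exponents give $Q_p>0$ at all noncommuting pairs close to a nonzero commuting pair. We begin with an inequality needed only for the endpoint $p=3/2$.

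**Lemma 4.1** *Let $p=3/2$ and $c^p\ge(|a|^p)_{22}$. In the notation of (5),*

$$(t_{12}a_{11}+3t_{23}a_{12})^2\le7a_{12}^2\,(c-\sqrt c\,|t_{22}|).$$

*Proof* Assume $a_{12}\ne0$, since otherwise both sides vanish. By scaling and changing the sign of $a$, take $\alpha_1=1$ and $\alpha_2=\pm\tau^2$, where $0\le\tau\le1$. Put $w=S^2\in(0,1)$, $\Delta=-(e_1+e_2)$, and

$$\eta_0=w+(1-w)\tau\ \le\ \eta=(w+(1-w)\tau^3)^{1/3}\le1.$$

Lemma 2.3(c) gives $|t_{22}|\le\eta$, so it suffices to treat $c=\eta^2$. By (5), $t_{22}=w+(1-w)f'(\alpha_2)+w(1-w)\Delta$, and the claim becomes $K(w)^2\le7\Lambda$, where

$$K(w)=\frac32(1-f'(\alpha_2))+\Delta\left(\frac32-\frac1{1-\alpha_2}-2w\right),\qquad\Lambda=\frac{\eta(\eta-|t_{22}|)}{w(1-w)}.$$

From $\eta^3-\eta_0^3=w(1-w)(1-\tau)^2(1+\tau+\eta_0)$ we obtain

$$\Lambda_*:=\frac{\eta(\eta-\eta_0)}{w(1-w)}\ge(1-\tau)^2\,\frac{1+\tau+\eta_0}{1+2\eta_0}\ge(1-\tau)^2\left(\frac{2+\tau}3+\frac{(1-w)(1-\tau)}9\right).$$

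We shall bound $\Lambda$ below by affine functions of $w$. Since $K^2$ is convex, it is enough to compare it with these functions at $w=0$ and $w=1$.

(I) Let $\alpha_2=\tau^2$. Then $\Delta=(1-\tau)^2/(3(1+\tau))$ and $\Lambda\ge\Lambda_*-\Delta\ge(1-\tau)^2(4-w)/9$. Substitution gives $0\le K(0)\le\frac53(1-\tau)$ and $0\le K(1)\le\frac32(1-\tau)$. The claim follows from $25/9\le28/9$ and $9/4\le7/3$.

(II) Let $\alpha_2=-\tau^2$. Then $\Delta=(1-\tau)(1+4\tau+\tau^2)/(3(1+\tau^2))$, and

$$0\le K(0)\le\tfrac53+2\tau,\qquad0\le K(1)\le1+2\tau.$$

After clearing denominators, the two upper bounds reduce to $2\tau^2-2\tau^3+10\tau^4+6\tau^5\ge0$ and $(1+4\tau+\tau^2)(3+\tau^2)\ge3(1+\tau^2)^2$, which hold on $[0,1]$.

If $t_{22}\ge0$, use $\eta/w\ge w^{-2/3}\ge1+\frac23(1-w)$ and $3\Delta\le1+3\tau-3\tau^2-\tau^3$ to get

$$\Lambda=\Lambda_*+2\tau\eta/w-\eta\Delta\ge\tfrac13+\tau^2+(1-w)(\tfrac19+\tau).$$

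The claim follows from $(1+2\tau)^2\le7(\frac13+\tau^2)$ and $(\frac53+2\tau)^2\le7(\frac49+\tau+\tau^2)$.

If $t_{22}<0$, then $|t_{22}|\le\eta_0-2w$, and

$$\Lambda\ge\Lambda_*+\frac{2\eta}{1-w}\ge\tfrac23(1-\tau)^2+2\tau\ge\tfrac17(\tfrac53+2\tau)^2.\qquad\square$$

Call a sequence of exponents in $[3/2,1+\sqrt3]$ *admissible* if it is constant or converges to an interior point of this interval.

**Lemma 4.2** *Along a degenerate sequence with admissible exponents, $Q_p>0$ eventually.*

*Proof* It suffices to prove the claim along a subsequence of an arbitrary subsequence. We first record that

$$AB\gtrsim V,\qquad B\gtrsim b\theta^2/c,\qquad b^{p+2}\theta^2\lesssim c^{q/2}P.\tag{8}$$

The first bound follows from (6), since $W(1-W+V)\ge V/4$.

For the second, if $W\le1/2$, then $B\gtrsim1$ and $b\theta^2/c\le V^{1/p}\lesssim1$. If $W>1/2$, then $c\lesssim b$ and $B\gtrsim V\gtrsim b\theta^2/c$.

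For the third, Lemma 3.1(b) gives $P_3\gtrsim Y_{22}b^2\theta^2/c^q$. If $|y_{11}|<b/3$, then $|y_{22}|\ge b/3$ or $\theta\ge1/3$, so $Y_{22}\gtrsim b^p$ and the bound follows. If $|y_{11}|\ge b/3$, then $P_1\gtrsim b^{p+2}$ and $P_3\gtrsim b^{p+2}\theta^4/c^q$, and we use $P\ge\sqrt{P_1P_3}$.

Next we estimate $E$. By (8), $\theta^2N^2=(b/c)^{p-2}Vv^2\lesssim(b/c)^{p-2}P_2$, and therefore

$$(b^2\theta^2N)^2\lesssim b^{p+2}\theta^2c^{2-p}P_2\lesssim c^{(3-p)/2}P^2.$$

If $p\ge2$, then $d\le2c$ gives $d\theta^2N^2\lesssim b^{p-2}c^{3-p}P_2$. If $p\le2$, then $AB\gtrsim db\theta^2/c^2$ gives $d\theta^2N^2\lesssim b^{2p-3}c^{4-2p}P_2$. In both cases,

$$(db\theta^2N)^2=P_3\,d\theta^2N^2\lesssim\max\{b,c\}P^2.$$

Finally, $b\theta^2N^2\lesssim b^qc^{2-p}P_2$, which is $o(P)$ if $p\le2$. For $p\ge2$, put $\rho=c/b^{(p+2)/2}$, so that $b^qc^{2-p}=b^\nu\rho^{2-p}$. When $\rho\le1$, we have $Y_{22}=o(b^p)$, hence $P_1\gtrsim b^{p+2}$ and $P_2\lesssim c^2\lesssim\rho^2P_1$. Consequently,

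$$|Z_2|\lesssim b\theta^2N^2\lesssim b^\nu\min\{\rho^{2-p},\rho^{4-p}\}\,P\qquad(p\ge2).\tag{9}$$

These estimates show that $E=o(P)$. Also, (8) and Lemma 3.1 give

$$Z_1^2=P_2\,Ar^2/B\lesssim b^{2p-3}P_2P_3.\tag{10}$$

If the exponents converge to an interior point, then $Z_1$ and $Z_2$ are $o(P)$, and (7) proves the lemma. The two endpoints remain.

(I) Let $p=3/2$, so that $Z_2=o(P)$. We may assume that $v/c$ converges. If its limit is nonzero, then $P_2\gtrsim ABc^2\gtrsim P_3/b$, and (10) gives $Z_1=o(P)$.

If $v/c\to0$, then $s=c-y_{22}-v+o(c)\ge-o(c)$. Since $1-\sqrt\sigma\le1-\sigma$ on $[0,1]$, Lemma 3.1(b) yields $A\le(1+o(1))d/c$. Lemma 4.1, Lemma 3.1(c) and $cB\gtrsim b\theta^2$ give $r^2\le(7+o(1))h^2cB$. Thus $Z_1^2\le(7+o(1))P_2P_3$. Because $(P_2+2P_3)^2\ge8P_2P_3$, formula (7) gives $Q_p\gtrsim P>0$.

(II) Let $p=1+\sqrt3$, so that $Z_1=o(P)$ and $\nu=0$. By (9), we may assume that $\rho$ has a finite positive limit. Then $c=o(b)$ and $\theta\to0$. The eigenvalues of $y$ are $\pm b$ and some $\mu=o(b)$, and $P_1=(1+o(1))b^{p+2}$. From (5) and Lemma 3.1(c),

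$$|Z_2|=(2/p^2+o(1))\rho^{2-p}Vv^2,\qquad W=|\mu/c|^p+(1+o(1))V,\qquad t^y_{22}=f'(\mu)+o(c^qV).$$

Hence $V\le(1+o(1))W$, and Young's inequality gives $B\ge\frac qp(1-W+V)-o(V)$. Together with $A\ge\frac qpW$, this yields $AB\ge(q^2/p^2-o(1))V$. Since $q^2/p^2>0.4$ and $2/p^2<0.27$, eventually

$$P_2\ge0.4\,Vv^2,\qquad|Z_2|\le0.27\,\rho^{2-p}Vv^2.$$

If $\rho\ge1$, then $|Z_2|\le0.7P_2$. If $\rho\le1$, then $P_2\lesssim P_1$, $\rho^{2-p}\le1/\rho$ and $v^2\le9\rho^2b^{p+2}$, so

$$|Z_2|-P_2\le(9+o(1))\,b^{p+2}\max_t\,(0.27t-0.4t^2)\le0.42\,P_1.$$

As $q/p>0.63$, formula (7) gives $Q_p>0$ in both cases. □

The next lemma governs the complementary pairs $(x,0)$ with $x\succ0$.

**Lemma 4.3** *Let $3/2\le p\le3$, $x\succ0$ and $y\ne0$. Then*

$$R(x,y):=\big\langle y,\ D^2f(x)[T_x^{-1}Y,\,T_x^{-1}y]\big\rangle>0.$$

*Proof* Take $x=\operatorname{diag}(a_1,a_2)$, and put $h=y_{12}$, $m=f[a_1,a_2]$, $\rho_i=a_i^q/m$ and $\omega_i=f[a_i,a_1,a_2]/m>0$. The second-order Daleckii–Krein formula

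$$D^2f(x)[U,U']_{ij}=\sum_kf[a_i,a_k,a_j](U_{ik}U'_{kj}+U'_{ik}U_{kj})$$

gives

$$R=\sum_{i=1}^2\left(\frac{qY_{ii}y_{ii}^2}{a_i^p}+\frac{2\omega_iY_{ii}h^2}{a_i^q}+2k_iY_{12}h\,y_{ii}\right),\qquad k_i=\frac{\omega_i(1+\rho_i)}{a_i^q}.\tag{11}$$

Since $R$ is even in $y$, we may assume $\operatorname{tr}y\ge0$, and then $Y_{12}h\ge0$. The claim is clear if $Y_{12}h=0$ or if both $y_{ii}$ are nonnegative. We may therefore assume $Y_{12}h>0$ and $y_{11}\ge-y_{22}>0$.

The arithmetic–geometric mean inequality gives $m\ge(a_1a_2)^{q/2}$, that is, $\rho_1\rho_2\le1$. For $a_1\ne a_2$,

$$k_1-k_2=\frac{(\rho_1+\rho_2)\big(1-1/(\rho_1\rho_2)\big)}{m(a_1-a_2)}.$$

Thus $k_1\ge k_2$ if $a_1\le a_2$, and then $R>0$.

It remains to treat $a_1=1$ and $a_2=a<1$. Scale $y$ to have eigenvalues $1$ and $-\tau$, where $0<\tau<1$, with first eigenvector $(C,S)$. Since $y_{22}<0$, we have $S^2<\tau C^2$. Hence $y_{11}\ge C^2(1-\tau^2)$ and $Y_{22}\ge S^2(1+\tau^q)$. As $Y_{12}h=(1-\tau^p)(1+\tau)C^2S^2$, we get

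$$Y_{12}h\le\kappa\,y_{11}Y_{22},\qquad\kappa=\frac{1-\tau^p}{(1-\tau)(1+\tau^q)}.$$

Here $\kappa\le1$ for $p\le2$, and $\kappa\le(1+\tau+\tau^2)/(1+\tau^2)\le3/2$ for $p\le3$.

Put $\Omega=\omega_2(1+\rho_2)=(1-\rho_2^2)/(1-a)\le2\omega_2$. In (11), drop the last two terms for $i=1$ and complete the square in $y_{22}$. Using $Y_{12}^2\le Y_{11}Y_{22}$, we find

$$\begin{aligned}R&\ge qY_{11}y_{11}^2+\frac{\Omega Y_{22}h^2}{a^q}-\frac{\Omega^2a^{1-q}Y_{12}^2h^2}{qY_{22}}\\&\ge y_{11}|h|\sqrt{Y_{11}Y_{22}}\left(2\sqrt{q\Omega}\,a^{-q/2}-\frac{\kappa\Omega^2a^{1-q}}q\right).\end{aligned}$$

So it suffices to prove $\kappa^2\Omega^3a^{2-q}<4q^3$.

If $1/2\le q\le1$, concavity of $t^q$ gives $\rho_2\ge(2a/(1+a))^q\ge a^q$. Hence $\Omega\le2q$, and

$$\Omega\le\frac{2q}{1-a}\ln\frac{1+a}{2a}\le\frac{2q}{\sqrt{2a(1+a)}}.$$

These two bounds imply $\Omega^3a<4q^3$, which suffices.

If $1\le q\le2$, convexity gives $\rho_2\ge2a^q/(1+a^q)$, so $1-\rho_2^2\le\frac98(1-a^q)$. Then $\Omega\le\frac98q$, and $\frac94(\frac98)^3<4$ completes the proof. □

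**Proposition 4.1** *Let $p\to\bar p$ be admissible, and let noncommuting pairs $(x,y)$ converge to $(\bar x,\bar y)\ne(0,0)$. Suppose that $\bar x$ and $\bar y$ commute or that $\bar p=2$. Then $Q_p(x,y)>0$ eventually.*

*Proof* Again we may pass to subsequences. Write $\bar z$ and $\bar\phi$ for the limits of $z$ and $\phi$. By Lemma 2.2(a), the following cases are exhaustive up to an exchange of $x$ and $y$.

(I) Let $\bar\phi\ne0$ and $\bar z\succ0$. By (4), $Q_p(x,y)\to Q_{\bar p}(\bar x,\bar y)$. This limit is positive by Lemma 2.2(b) or Lemma 2.1(c).

(II) Let $\bar\phi\ne0$ and let $\bar z$ be singular. Normalize $z=\operatorname{diag}(1,c)$ with $c\to0$. Then $\bar x=\operatorname{diag}(\alpha,0)$ and $\bar y=\operatorname{diag}(\alpha',0)$. For either of $x$ and $y$, Lemma 2.3 gives $\beta^p\vartheta^2\le4c^p$, and hence

$$|t_{12}|+|t_{22}|\lesssim c^q,\qquad|t_{23}|\lesssim\beta^q\vartheta\lesssim c^q+c^{p/2}.$$

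Since $|u_{22}|\le3c^{1-q}$ and $\bar p<4$, the contribution of $u_{22}$ to (4) tends to zero. Also $u_{12}\to0$. Thus $Q_p(x,y)$ tends to the scalar quantity $Q_{\bar p}(\alpha,\alpha')$, which is positive by Lemma 2.1(a).

(III) Let $\bar x=\operatorname{diag}(\alpha,0)$ and $\bar y=\operatorname{diag}(0,\alpha')$, with $\alpha,\alpha'>0$. Take $x$ diagonal, and write $y$ as a diagonal matrix rotated through a small angle $\gamma\ne0$. For fixed eigenvalues and $p$, formula (4) shows that $Q_p$ is a smooth even function $g(\gamma)$. Its second derivative is jointly continuous in $\gamma$, $p$ and the eigenvalues, and $g(0)\ge0$ by Lemma 2.2(b).

At the limit, $T_{\bar x}$, $T_{\bar y}$ and $T_{\bar z}$ multiply off-diagonal matrices by $m_x=f[\alpha,0]$, $m_y=f[0,\alpha']$ and $m_z=f[\alpha,\alpha']>\max\{m_x,m_y\}$. Since $\bar\phi=0$, we find there

$$g''(0)=4\alpha'^2(1-m_x/m_z)(1-m_y/m_z)^3>0.$$

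Hence $g(\gamma)>0$ eventually.

(IV) Let $\bar x\succ0$ and $\bar y=0$. Put $b=\|y\|$ and assume $y/b\to\hat y$. Then

$$z-x=T_x^{-1}Y/p+O(b^{2p}),\qquad u=-T_x^{-1}y+o(b),\qquad H=-y+o(b).$$

Since $G=(T_z-T_x)u$, we obtain $Q_p/b^{p+2}\to R(\bar x,\hat y)/\bar p$. This limit is positive by Lemma 4.3.

(V) Let $\bar x\succeq0$ have rank one and let $\bar y=0$. After normalization the sequence is degenerate, and Lemma 4.2 applies. □

## 5 Stationary points and descent directions

In this section, we return to vectors in $\mathbb R^n$ and draw the consequences for (1).

**Proposition 5.1** *Let $n\ge3$ and $\delta>0$, and let $1<p<3/2$ or $p>1+\sqrt3$. Then there are a real analytic, Lipschitz continuous, strongly monotone map $F$ and a point $\bar x$ that does not solve (1), such that $\Psi_p$ is smooth near $\bar x$ and*

$$\varrho_p(\bar x)\le\delta,\qquad\nabla\Psi_p(\bar x)=0,\qquad\nabla^2\Psi_p(\bar x)\succ0.$$

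*If the condition on the Hessian is omitted, $F$ can be taken affine.*

*Proof* Along a degenerate sequence, $\|\phi\|/\|(x,y)\|\to0$. Proposition 3.1 thus gives $\bar x,\bar y\in\mathbb R^n$ with $Q_p(\bar x,\bar y)<0$ and $0<\|\phi_p(\bar x,\bar y)\|<\delta\|(\bar x,\bar y)\|$. After a small perturbation, all spectral values of $\bar x$ and $\bar y$ are nonzero, so that $\psi_p$ is smooth near this pair.

Let $g=\nabla_x\psi_p(\bar x,\bar y)$, $k=\nabla_y\psi_p(\bar x,\bar y)$ and $\mu=-\langle g,k\rangle/\|k\|^2>0$. Define

$$M=\mu I+\frac{gk^T-kg^T}{\|k\|^2},\qquad F_0(x)=\bar y+M(x-\bar x).$$

Then $F_0$ is strongly monotone with modulus $\mu$, and $\nabla\Psi_p(\bar x)=g+M^Tk=0$. This proves the affine statement. For $\eta>0$, let

$$F(x)=F_0(x)+\frac{\mu}{2\|k\|}\left(\sqrt{\eta^2+\|x-\bar x\|^2}-\eta\right)k.$$

The added term has Lipschitz constant at most $\mu/2$, so $F$ is strongly monotone. Its value and first derivative vanish at $\bar x$, and it adds $\frac{\mu\|k\|}{2\eta}I$ to $\nabla^2\Psi_p(\bar x)$. The Hessian is therefore positive definite for small $\eta$. □

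These problems are uniquely solvable, by strong monotonicity [5, Theorem 2.3.3]. The next result shows that the range of exponents in Proposition 5.1 cannot be enlarged.

**Proposition 5.2** *Let $3/2\le p\le1+\sqrt3$. There is $\delta_p>0$, depending only on $p$, with the following property. If $F$ is monotone, $x$ does not solve (1) and $\varrho_p(x)\le\delta_p$, then $-\nabla_y\psi_p(x,F(x))$ is a descent direction of $\Psi_p$ at $x$. In particular, $x$ is not stationary.*

*Proof* By (3) and the reduction in Sect. 2, it suffices to find $\delta_p$ such that $Q_p>0$ for all matrix pairs with $0<\|\phi\|\le\delta_p\|(x,y)\|$. If there were none, we could choose a convergent sequence with $\|(x,y)\|=1$, $0\ne\phi\to0$ and $Q_p\le0$. By Lemma 2.2, its terms do not commute and its limit does. This contradicts Proposition 4.1. □

**Proposition 5.3** *There is an absolute constant $\varepsilon>0$ with the following property. If $|p-2|<\varepsilon$ and $F$ is monotone, then $-\nabla_y\psi_p(x,F(x))$ is a descent direction of $\Psi_p$ at every $x$ that does not solve (1). In particular, every stationary point of $\Psi_p$ solves (1).*

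*Proof* Otherwise, by (3), there are exponents $p\to2$ and a convergent sequence of matrix pairs with $\|(x,y)\|=1$, $\phi\ne0$ and $Q_p\le0$. These pairs do not commute by Lemma 2.2(b). This contradicts Proposition 4.1 with $\bar p=2$. □

## 6 Final remarks

We have shown that monotone SOCCPs admit spurious stationary points of arbitrarily small relative residual if and only if $p\notin[3/2,1+\sqrt3]$. The examples concern the worst case, and they do not contradict good average performance of smaller exponents.

The results carry over to products of second-order cones, because $\psi_p$ and $Q_p$ are sums over the factors. Proposition 5.1 then needs one factor of dimension at least three, and in Proposition 5.2 the bound $\|\phi_p\|\le\delta_p\|(x,F(x))\|$ is imposed on each factor.

One question is left open. Let $\mathcal G$ be the set of exponents for which no monotone SOCCP has any spurious stationary point. We have proved that

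$$(2-\varepsilon,\,2+\varepsilon)\ \subseteq\ \mathcal G\ \subseteq\ [3/2,\ 1+\sqrt3],$$

but not that the second inclusion is an equality. The constants $\varepsilon$ and $\delta_p$ come from compactness and are not explicit. For each $p$ in the interval, Proposition 4.1 reduces the question to the sign of $Q_p$ on a compact set of noncommuting pairs of $2\times2$ matrices.
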